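\documentclass[aps,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb}

\begin{document}

\title{A time--memory law for lexicon learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much memory is needed to learn a lexicon quickly when every use of a word suggests many meanings. For $W$ Zipf-distributed words and up to $C$ confounding meanings per episode, the best learner that retains $b$ bits per word takes a time of order $W\ln W\,(\ln W+C/b)$, provided $b$ exceeds a constant multiple of $\ln W$. The lower bound holds for \emph{every} learning rule. The upper bound allows contexts that are word-specific, correlated and hierarchical. We also find the asymptotically exact learning time of a learner who keeps \emph{one guess} per word and applies mutual exclusivity only prospectively. If confounders follow a power law at least as steep as Zipf's, this learner is within a constant factor of elimination with perfect memory at every level of uncertainty. For any flatter power law, every learner needs a memory per word that grows as a power of $W$ to keep up.
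\end{abstract}

\maketitle

%: Intro

An adult knows tens of thousands of words \cite{Bloom}, many of them so rare that weeks or months separate one hearing from the next. No single hearing settles what a word means \cite{Quine}, so a learner has to carry something across these gaps. In this work we establish how much must be carried, and how much time is lost by carrying less.

Psychologists have offered two competing answers. On one view, a learner accumulates associations between each word and the many meanings that accompany it \cite{Siskind,YuSmith}. On the other, a learner holds a single guess and replaces it when it is contradicted \cite{Medina,Trueswell}. There are also intermediate proposals \cite{Yurovsky,Stevens}. Experiments involve few words, so the ability of these strategies to deliver a full lexicon has to be assessed theoretically.

For words that are learned independently, learning times are known both for the elimination of candidate meanings and for guessing \cite{BSS10,BSS16}, and they can be very long if meanings are nonuniformly distributed \cite{Vogt}. Reisenauer, Smith and Blythe \cite{RSB} showed that \emph{mutual exclusivity} \cite{Markman}, the assumption that different words have different meanings, can reduce the learning time to the time needed to hear each word once (see also \cite{Hidaka}). Their learner stores every surviving candidate for every word, and revises all these lists whenever a word is learned. They reported indications of similar behavior with less memory, and asked how far real learners can revise retroactively. Holehouse and Blythe \cite{HB} later treated associations that decay in time, still with one association for each word-meaning pair. Each of these studies concerns a particular rule. We know of no earlier result that gives the cost of limited memory to an arbitrary word learner.

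Our main result is such a law, with upper and lower bounds that agree to a constant factor. The closest mathematical precedents are memory bounds for detecting a single structure planted in a data stream \cite{DS,LZ,BGLWWZ,GHPS}, and we use an information measure from that literature \cite{BGW}. A lexicon consists of $W$ structures that share one memory and are coupled by mutual exclusivity. We handle this coupling through the candidate loops of \cite{RSB}, by showing that a learner with little memory fails to notice that a typical loop has been broken.

%: Model definition

The model has $W$ words and $W$ meanings, paired by an unknown bijection $\sigma$. As in \cite{RSB}, word $i$ is heard at the times of a Poisson process of rate $\phi_i=1/(\mu i)$, where $\mu=\sum_{i\le W}1/i\sim\ln W$. Each hearing comes with a \emph{scene} $S$. This is an unordered set made up of the target $\sigma(i)$ and a \emph{context} of confounding meanings. Scenes are drawn independently, from a distribution that may depend on the word. We write $a_{ij}$ for the probability that $\sigma(j)$ appears when word $i$ is heard, and call $\sigma$ together with these distributions a \emph{world}. Two times recur throughout:
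\begin{equation}
u=\mu W,\qquad t_0=\mu W\ln W .
\end{equation}
The first is the mean gap between hearings of the rarest word. The second is, to leading order, the time needed to hear every word.

A \emph{learner with $b$ bits per word} is any rule that updates a memory of $bW$ bits after each episode, and that can be asked at any time to name the meaning of every word. It may divide its memory among words as it likes. It also has free use of a clock, of a table of random numbers and of unlimited computation. Let $L(t)$ be the probability that all its answers at time $t$ are right. For fixed $\epsilon\in(0,1)$, its learning time $t^\ast$ is the infimum of the times at which $L(t)\ge1-\epsilon$. For a class of worlds, $t^\ast(b)$ is the infimum of the times at which a single learner with $b$ bits per word can achieve this throughout the class. All our results concern large $W$, and $\asymp$ denotes equality up to constant factors.

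Our benchmark is the \emph{eliminative learner} of \cite{RSB}. A \emph{candidate loop} is a cyclic sequence of two or more distinct words, each of which has so far always been accompanied by the meaning of the next. It is shown in \cite{RSB} that the eliminative learner has finished exactly when every word has been heard and no candidate loop remains.

%: Arbitrary learners

We first ask what the best possible learner can do. Fix $\delta\in(0,\frac12]$ and $\eta\in(0,1)$, and consider all worlds that satisfy two conditions: (W1) no context has more than $C$ meanings; and (W2) for distinct words $i$ and $j$,
\begin{equation}
1-a_{ij}\ge\delta\,(i/W)^{1-\eta}\quad\text{whenever } j>i/2 .
\end{equation}
Correlations within a scene are arbitrary. Nothing is required of the meanings of words that are at least twice as frequent as the target. For example, the meaning of ``animal'' may accompany every use of ``spaniel'', in which case elimination without mutual exclusivity never ends. With mutual exclusivity it ends in time $O(t_0)$. Indeed, every loop contains a step from some $i$ to some $j>i$, and each of these fewer than $W^2$ steps is broken at a rate $\phi_i(1-a_{ij})\ge\delta/u$.

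\medskip\noindent\textbf{Theorem 1.} \emph{There is a constant $b_0$ such that, for $1\le C\le W$ and $b\ge b_0\ln W$, the class of worlds satisfying (W1) and (W2) has}
\begin{equation}
\label{law}
t^\ast(b)\asymp\mu W\Big(\ln W+\frac Cb\Big) .
\end{equation}
\emph{All constants depend only on $\delta$, $\eta$ and $\epsilon$.}\medskip

Order $\ln W$ bits per word are needed merely to store $\sigma$. Hence the memory that is necessary and sufficient for learning in time $O(t_0)$ is $b\asymp\max(\ln W,\,C/\ln W)$. For large contexts this is less than one bit for each meaning in a single scene. With less memory, time and memory are inversely proportional.

The lower bound does not depend on a few awkward words or on contrived correlations. Call a world a \emph{product world} if each non-target meaning $x\in\{1,\dots,W\}$ enters the context independently, with a probability $\pi_x$.

\medskip\noindent\textbf{Theorem 2.} \emph{In a product world, let $\sigma$ permute $R=\{i:3W/4<i\le W\}$ uniformly at random and fix all other indices. Suppose that $\pi_\ast=\min_{x\in R}\pi_x>0$. For any learner with $b$ bits per word, even one that knows all the $\phi_i$ and $\pi_x$, the mean fraction of the words in $R$ named correctly at time $t$ is at most}
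\begin{equation}
\label{frac}
\frac5W+20\left[\frac{b\,(1+3t/u)}{\pi_\ast W}\right]^{1/3}.
\end{equation}

The proof is in Appendix~\ref{app:a}. We choose two words of $R$ and imagine a world in which each is always accompanied by the meaning of the other. The loop that they form is then permanent, and exchanging their meanings has no observable effect. In the true world this loop is broken almost at once. To notice, however, the learner must remember whether one particular meaning was present until one of the two words is heard again. Order $W^2$ pairs compete for $bW$ bits, so for most pairs the learner behaves alike in the two worlds.

The upper bound is attained by a rule that we call the \emph{sieve}, described in Appendix~\ref{app:b}. It works through the lexicon in order of frequency and removes learned meanings from each scene. It stores only approximate descriptions of candidate sets, which become more accurate as the sets shrink.

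%: One guess per word

The sieve is not a plausible model of a child, so we next ask how close a simple guessing rule can come. We do this in \emph{power-law worlds}, which are product worlds with
\begin{equation}
\pi_x=1-{\rm e}^{-\lambda x^{-\beta}},\qquad \bar C=\sum_x\pi_x .
\end{equation}
The exponent $\beta>0$ is fixed, and $\beta=1$ is Zipf's law. The parameter $\lambda>0$ sets the level of uncertainty and may depend on $W$. This is an analog, with independent confounders, of the resampled Zipf model of \cite{RSB}. As there, frequent words have frequent meanings: we take $\sigma$ to be \emph{aligned}, meaning that $\frac34\le\sigma(i)/i\le\frac43$ for all $i$. We write $p_j=\pi_{\sigma(j)}$.

Alignment forces $\sigma(1)=1$ and $\sigma(2)=2$. The loop formed by these two words is broken at a rate between $1/t_{\rm loop}$ and $3/(2t_{\rm loop})$, where
\begin{equation}
\label{tloop}
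t_{\rm loop}=\mu\,{\rm e}^{\lambda/2^\beta}.
\end{equation}
This time overtakes $t_0$ at $\lambda\sim2^\beta\ln W$. That point is the counterpart of the transition from maximally to partially efficient learning found in \cite{RSB}.

The \emph{one-guess learner} has two parameters,
\begin{equation}
r=\lceil\sqrt{\ln W}\rceil,\qquad K=\lceil(1+\bar C)\ln^2W\rceil .
\end{equation}
For each word $i$ it stores the number $n_i$ of hearings, at most one guess, and the number of hearings for which that guess has been held. A guess held for $r$ hearings is \emph{firm}. On hearing word $i$, the learner increases $n_i$. It then regards a meaning as \emph{taken} if it is the firm guess of another word $j$, and either $n_i\le K$ or $n_j>n_i$. If the guess for word $i$ is in the scene and is not taken, it is kept. Otherwise a new guess is drawn uniformly from the untaken meanings in the scene, or left empty if there are none.

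This is guess-and-test \cite{BSS10,Trueswell} with mutual exclusivity, except that a very familiar word may overrule a less familiar one. Only the entry of the word just heard is changed, so there are no avalanches. Over times polynomial in $W$, the rule needs $O(\ln W)$ bits per word.

\medskip\noindent\textbf{Theorem 3.} \emph{In a power-law world with $\lambda\le(1-\eta)2^\beta\ln W$, the one-guess learner has}
\begin{equation}
\label{add}
t^\ast=(1+o(1))\,(t_0+\Lambda),\qquad \Lambda=\sum_j\frac{p_j}{\phi_j}.
\end{equation}

The form of (\ref{add}) has a simple interpretation. Suppose that the unlearned words are those which would still have been unheard at an earlier time $s$. A scene then has about $\sum_jp_j{\rm e}^{-\phi_js}$ untaken confounders, and guessing among them slows progress so that ${\rm d}t\approx(1+\sum_jp_j{\rm e}^{-\phi_js})\,{\rm d}s$. Integrating up to $s=t_0$ gives (\ref{add}). The proof, in Appendix~\ref{app:c}, must also control the wrong guesses that become firm and block other words.

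For $\beta=1$ and $\sigma(i)=i$, we have $\bar C\sim\mu\lambda$ and $\Lambda\sim\mu\lambda W$, so that
\begin{equation}
t^\ast\sim t_0+\bar C\,W .
\end{equation}
Uncertainty therefore \emph{adds} $\bar C$ episodes for each word in the lexicon. Without mutual exclusivity, it \emph{multiplies} $t_0$ by an asymptotic factor of at least $\bar C-1$. For $\beta>1$ we have $\Lambda=o(t_0)$, and one guess per word is asymptotically as good as any amount of memory. The Zipf exponent is in fact the exact boundary for whether memory matters.

\medskip\noindent\textbf{Theorem 4.} \emph{(i) If $\beta\ge1$, then for every $\lambda$ and every aligned $\sigma$ the learning time of the one-guess learner is at most $c$ times that of the eliminative learner, where $c$ depends only on $\beta$ and $\epsilon$.}

\emph{(ii) If $\beta<1$ and $\lambda$ is fixed, the eliminative learner takes time $O(t_0)$. Over the aligned lexicons, however, $t^\ast(b)\asymp\mu W(\ln W+W^{1-\beta}/b)$ for $b\ge b_0\ln W$.}\medskip

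The reason for the dichotomy is that memory is needed to deal with \emph{rare} confounders. When $\beta\ge1$, these become numerous only after the commonest meanings have become almost inseparable, and by then perfect memory is slow too. When $\beta<1$, they are numerous from the outset.

%: Discussion

These results give the debate between the two accounts of word learning a quantitative form. A learner with $b$ bits per word can absorb contexts of size up to order $b\ln W$ at a constant cost in speed, and no learner can absorb more. In a Zipfian world, learning within a constant factor of the speed found in \cite{RSB} requires neither lists of candidates nor retroactive revision. The results are asymptotic, and we have not estimated the corrections at realistic $W$. They also assume that the target is always present and that episodes are independent. Condition (W2) further excludes confounders that are always present and have about the same word frequency as the target. We do not know whether (\ref{law}) survives the removal of these assumptions. On the empirical side, Theorem 4 singles out a quantity to measure: the exponent with which the frequencies of the meanings that children entertain decay.

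\appendix

\section{Learning time for an arbitrary learner}
\label{app:a}

Throughout the appendices, angle brackets denote expectations, and ``with high probability'' means with probability tending to one as $W\to\infty$. Symbols introduced in an appendix are local to it. We use standard Chernoff bounds, including the following \cite{MU}: if $y$ is at least six times the mean of a sum of independent indicators, the sum reaches $y$ with probability at most $2^{-y}$.

We write $\|\cdot\|$ for total variation distance, $D(\cdot\|\cdot)$ for relative entropy and $I$ for mutual information, the last two in nats. The following lemma is a weak relative of the subadditivity of Hellinger distance \cite{Jayram}. Its useful feature is that the average is taken under $P$.

\medskip\noindent\textbf{Lemma.} \emph{Let $P$ and $Q$ be the laws of two Markov chains $(Y_0,\dots,Y_M)$ on a finite set, with the same initial law and with kernels $P_k$ and $Q_k$. Put $D_k(y)=D(Q_k(y,\cdot)\|P_k(y,\cdot))$ and $\Delta=\langle\sum_kD_k(Y_{k-1})\rangle_P$. Then $\|P-Q\|\le3\Delta^{1/3}$.}\medskip

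To prove this, fix $\kappa>0$. Let $Q'$ follow the kernels $Q_k$ for as long as $\sum_{l\le k}D_l(Y_{l-1})\le\kappa$, and then switch to the kernels $P_k$. The chain rule gives $D(Q'\|P)\le\kappa$, so $\|Q'-P\|\le\sqrt{\kappa/2}$ by Pinsker's inequality. The sum exceeds $\kappa$ with probability at most $\Delta/\kappa$ under $P$, and hence at most $\Delta/\kappa+\sqrt{\kappa/2}$ under $Q'$. Since $Q$ and $Q'$ can be coupled to agree until the switch, $\|P-Q\|\le\Delta/\kappa+\sqrt{2\kappa}$. Now take $\kappa=\Delta^{2/3}$, or let $\kappa\to0$ if $\Delta=0$.

\emph{A permanent loop.} To prove Theorem 2, fix $\sigma$, the random table and the times of the episodes up to $t$. The number $N$ of episodes has mean $t$. Their words $w_1,\dots,w_N$ are independent with law $\phi$. The memory $Z_s$ after episode $s$ is now a fixed function, depending on $s$, of $Z_{s-1}$, $w_s$ and the scene $S_s$.

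Let $P^\sigma$ denote the true world. For a pair $e=\{i,j\}\subset R$, let $Q^{\sigma,e}$ be the same world, except that both $\sigma(i)$ and $\sigma(j)$ are present whenever $i$ or $j$ is heard. If $\sigma'$ is obtained from $\sigma$ by exchanging these two meanings, then
\begin{equation}
\label{same}
Q^{\sigma,e}=Q^{\sigma',e}.
\end{equation}

Condition also on the word sequence. Let $s_1<\dots<s_M$ be the episodes whose word is in $e$, and put $s_{M+1}=N+1$ and $Y_k=Z_{s_{k+1}-1}$. In both worlds $(Y_k)$ is a Markov chain ending at $Z_N$, and the initial laws agree. Let $\xi_k$ indicate that the scene in episode $s_k$ contains the meaning of the other word of $e$. Because confounders are independent, the kernel $Q_k$ is the kernel $P_k$ conditioned on $\xi_k=1$. This event is independent of $Y_{k-1}$ and has probability at least $\pi_\ast$. Writing mutual information as an average of relative entropies and dropping the term with $\xi_k=0$, we find
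\begin{equation}
\label{one}
\pi_\ast\langle D_k(Y_{k-1})\rangle_P\le I(\xi_k;Y_k\mid Y_{k-1}).
\end{equation}
All informations are computed under $P^\sigma$, given the word sequence.

\emph{The memory budget.} For $s\le v$, define
\begin{equation}
J(s,v,x)=I\big({\bf 1}[x\in S_s];Z_v\mid Z_{s-1}\big),
\end{equation}
which depends only on the words $w_1,\dots,w_v$. The indicators that make up $S_s$ are independent of one another and of the past, and earlier scenes influence $Z_v$ only through $Z_{s-1}$. Hence, as in \cite{BGW},
\begin{align}
\label{budget}
\sum_{s\le v}\sum_xJ(s,v,x)&\le\sum_{s\le v}I(S_s;Z_v\mid S_1,\dots,S_{s-1})\nonumber\\
&=I(S_1,\dots,S_v;Z_v)\le bW .
\end{align}

Let $\Delta_e$ be the quantity $\Delta$ of the lemma for the pair $e$. Summing (\ref{one}) over $k$ and $e$ gives
\begin{equation}
\label{sum}
\pi_\ast\sum_e\Delta_e\le\sum_{v=1}^N\sum_{s,j}\chi(s,j,v)\,J(s,v,\sigma(j)).
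\end{equation}
The inner sum runs over $s\le v$ with $w_s\in R$, and over $j\in R\setminus\{w_s\}$. The indicator $\chi$ equals one if $v+1$ is the first episode after $s$ whose word is $w_s$ or $j$, where $N+1$ counts as such an episode.

Now average over the word sequence. For $v<N$, the mean of $\chi$ given $w_1,\dots,w_v$ is at most $\phi_{w_s}+\phi_j\le3/u$. For $v=N$ we use $\chi\le1$. By (\ref{budget}), the mean of (\ref{sum}) is then at most $bW(1+3N/u)$. For large $W$ there are at least $W^2/33$ pairs in $R$. Averaging over a uniform pair, and over everything that was fixed, we obtain
\begin{equation}
\label{delta}
\langle\Delta_e\rangle\le\frac{33\,b\,(1+3t/u)}{\pi_\ast W}.
\end{equation}

Choose distinct $i,j\in R$ uniformly. Both $\sigma$ and $\sigma'$ are uniform and independent of this choice. By the lemma, (\ref{same}) and Jensen's inequality, the mean distance between the laws of the learner's answers under $P^\sigma$ and $P^{\sigma'}$ is at most $6\langle\Delta_e\rangle^{1/3}$. Under $P^{\sigma'}$, the answer for word $i$ equals $\sigma(i)=\sigma'(j)$ with probability at most $1/(|R|-1)\le5/W$, because $j$ is uniform given $\sigma'$, $i$ and the answer. Under $P^\sigma$ it therefore equals $\sigma(i)$ with probability at most $5/W+6\langle\Delta_e\rangle^{1/3}$. With (\ref{delta}), this proves Theorem 2.

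\emph{Unheard words.} Fix $\gamma\in(0,\frac12]$. Each word with $i>(1-\gamma/2)W$ is still unheard at time $(1-\gamma)t_0$ with probability at least $W^{-(1-\gamma)/(1-\gamma/2)}$, independently of the others. The number of such unheard words therefore tends to infinity in probability. In a product world, permuting their meanings leaves the likelihood of the data unchanged. For the random $\sigma$ of Theorem 2, every learner thus has $L(t)\to0$ uniformly for $t\le(1-\gamma)t_0$.

\emph{The lower bounds in Theorems 1 and 4(ii).} Taking empty contexts, we obtain $t^\ast(b)\ge t_0/2$. This suffices for Theorem 1 if $C/b\le\ln W$. Otherwise $C\ge\ln^2W$, since we may assume $b_0\ge1$. We then take $\pi_x=C/(6W)$ for all $x$, and replace any context with more than $C$ meanings by an empty one. The resulting worlds satisfy (W1) and (W2). A replacement has probability at most $2^{-C}$ per episode, so with high probability none occurs before time $W^3$. For a small enough $c>0$ and all $t\le c\,uC/b$, the bound (\ref{frac}) is below $(1-\epsilon)/2$. Hence $L(t)<1-\epsilon$ for some $\sigma$, as required.

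For Theorem 4(ii), the lexicons of Theorem 2 are aligned and $\pi_\ast W\asymp W^{1-\beta}$, so the same two bounds apply.

\section{Learning time for the sieve}
\label{app:b}

Here we construct a learner that attains (\ref{law}). It knows $W$, $C$, $\delta$ and $\eta$, but not the ranks of the words. Implied constants depend only on $\delta$ and $\eta$.

\emph{Grouping by frequency.} The learner first counts the hearings of each word for a time $c_0t_0$. Word $i$ has mean count $c_0(W/i)\ln W$. If $c_0$ is large, then with high probability these counts give estimates $\hat\imath$ of all the ranks $i$ to within a factor $1.1$. We condition on this event.

For $\nu=1,\frac32,(\frac32)^2,\dots$ up to $2W$, form the group of words with $\frac23\nu\le\hat\imath<\nu$. Its members have $\nu/2\le i\le2\nu$. If $j\le i/2$, then $\hat\jmath\le0.605\,\hat\imath<\frac23\hat\imath$, so $j$ is in an earlier group than $i$.

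The groups are learned in turn, and the meanings found for earlier groups are deleted from every scene. We analyze the process in which the true meanings of earlier groups are deleted, which coincides with the actual process until the first error. For the group at scale $\nu$, put
\begin{equation}
d=\frac\delta2\Big(\frac{\nu}{2W}\Big)^{1-\eta}\!\!,\quad
D=\Big\lceil\frac{3\ln W}{d}\Big\rceil,\quad
n=\Big\lceil\frac{c_1C}{b}\Big\rceil,
\end{equation}
where $c_1\ge6$ is a constant to be chosen. By (W2), each undeleted confounder of a word in this group appears with probability at most $1-2d$.

\emph{The rule for one word.} Using its random table, the learner assigns each meaning independently and uniformly to one of $n$ bins. Bin $h$ is processed during hearings $h,\dots,h+D-1$ of the word, counted from the start of the group's turn. We call these hearings its levels $\ell=1,\dots,D$.

Let $F_0$ be the bin. At level $\ell$, with the reduced scene $S$, form $A_\ell=S\cap F_{\ell-1}$. The table supplies an infinite list of independent random subsets of the bin, each of which contains each element independently with probability
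\begin{equation}
q_\ell=d(1-d)^{\ell-1}.
\end{equation}
Let $F_\ell$ be the first set in the list that contains $A_\ell$. The learner stores only its position $N_\ell$ in the list, and forgets $N_{\ell-1}$. This way of describing a set is due to H{\aa}stad and Wigderson \cite{HW}, and decreasing densities were used with it in \cite{ST}. Different words, bins and levels use independent parts of the table. After level $D$, any undeleted meaning in $F_D$ is recorded as the answer, and $N_D$ is forgotten.

\emph{Correctness.} The target is never lost from its bin. Let $z_\ell$ be the probability that a given undeleted confounder lies in $F_\ell$, conditional on its being in the bin. The choice of $F_\ell$ inspects only the elements of $A_\ell$, so every other element is included with probability $q_\ell$. Hence
\begin{equation}
\label{surv}
z_\ell\le(1-2d)z_{\ell-1}+q_\ell\le(1-d)^\ell ,
\end{equation}
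where the second inequality follows by induction. As $(1-d)^D\le W^{-3}$, with high probability no word receives a wrong answer.

\emph{Time.} We allot the group a time $8\mu\nu(n+D)$. Each member is heard at least $4(n+D)$ times on average, and fewer than $n+D$ times with probability at most ${\rm e}^{-D}\le W^{-3}$. Since $\nu/d=O(W(\nu/W)^\eta)$, the sum over groups is geometric. The total time is $O(u\ln W+un)$, which has the order claimed in (\ref{law}).

\emph{Mean memory.} Condition on the hearing times and consider one moment. A self-delimiting code stores $N_\ell$ in at most $1+2\log_2N_\ell$ bits. Given $A_\ell$, the position is geometric with mean $q_\ell^{-|A_\ell|}$, so its mean cost is at most $1+2|A_\ell|\log_2(1/q_\ell)$. Here $\log_2(1/q_\ell)\le\log_2(1/d)+2d\ell=O(\ln W)$.

By (W1) and (\ref{surv}), the mean number of confounders in $A_\ell$ is at most $(C/n)(1-d)^{\ell-1}$. Each word has at most one bin at each level, and only one of its bins holds the target. Summing over levels, the mean cost for one word is
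\begin{equation}
O\Big(\frac1d\Big[\ln W+\frac b{c_1}\ln\frac1d\Big]\Big).
\end{equation}
The group has at most $2\nu$ words, and $(\nu/d)\ln(1/d)=O(W)$. The mean total is thus $O(W\ln W+bW/c_1)$. Group labels, counters and answers take a further $O(W\ln W)$ bits. We choose $c_1$ and $b_0\ge10$ so large that these contributions sum to at most $bW/2$.

\emph{Fluctuations in memory.} Given a scene, the number of its confounders in a bin is binomial with mean at most $b/6$. So $|A_\ell|\le b+1$, except with probability $2^{-b}$. Also $N_\ell\le Wq_\ell^{-|A_\ell|}$, except with probability $O({\rm e}^{-W})$. At most $W^4$ positions are ever computed. With high probability, therefore, no word ever costs more than $O(Db\ln W)$ bits.

Truncate the costs at this value. They are independent for different words, so by Hoeffding's inequality their sum exceeds its mean by $bW/2$ with probability at most
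\begin{equation}
\exp\Big(-\frac{c\,W^2d^2}{\nu\ln^4W}\Big)\le\exp\Big(-\frac{c'W^\eta}{\ln^4W}\Big)
\end{equation}
for some $c,c'>0$. With high probability there are at most $W^3$ episodes. A union bound over them shows that, with high probability, the memory never exceeds $bW$ bits. The learner gives up if it would do so. This completes the proof of Theorem 1.

For the upper bound in Theorem 4(ii), condition (W2) holds with $\delta=\min(\frac12,{\rm e}^{-\lambda})$. Taking $C=\lceil6\bar C\rceil\asymp W^{1-\beta}$, we can impose (W1) by the replacement used in Appendix~\ref{app:a}. Theorem 1 then applies, as does the bound $O(t_0)$ for the eliminative learner.

\section{Learning time for the one-guess learner}
\label{app:c}

Until the last paragraph we assume that $\lambda=O(\ln W)$. Put $\theta=\exp[-(\ln W)^{2/3}]$. Since $p_j\le\lambda(3j/4)^{-\beta}$, we can choose $m\ge2$ with $m=W^{o(1)}$ such that $p_j\le\theta$ for all $j>m$. We call the first $m$ words and their meanings the \emph{core}, and the rest the \emph{tail}.

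With $\rho=\ln(\bar C+2)$, we will need
\begin{equation}
\label{small}
u\rho(r+\rho)=o(t_0+\Lambda).
\end{equation}
For $\beta\ge1$ this holds because $\bar C\le\lambda\mu=O(\ln^2W)$. For $\beta<1$, the terms with $j>W/2$ give $\Lambda\ge c\,u\bar C$ for some $c>0$, while $\rho(r+\rho)=o(\ln W+\bar C)$.

\emph{The counts become ordered.} Let
\begin{equation}
t_1=12\mu(m+1)^3\ln W+2\mu mK .
\end{equation}
With high probability the following holds at all times $t\ge t_1$: (G1) every core word $i$ has $n_i>K$, and $n_i\ge n_j+2$ for all $j>i$.

The first part fails with probability at most $m{\rm e}^{-K/4}$. For the second, put $z=\sqrt{\phi_i/\phi_j}\le\sqrt W$. The process $z^{n_j-n_i}$ is a supermartingale with mean $\exp[-(\sqrt{\phi_i}-\sqrt{\phi_j})^2t]$, and $(\sqrt{\phi_i}-\sqrt{\phi_j})^2\ge1/[4\mu(m+1)^3]$. By the maximal inequality, it reaches $1/z$ at some time $t\ge t_1$ with probability at most $zW^{-3}$. We then sum over fewer than $W^2$ pairs.

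\emph{The core settles.} Start at $t_1$, and stop the process if (G1) fails. We treat the core words in order. Suppose that words $1,\dots,i-1$ have firm, correct guesses. Then exactly their meanings are taken for word $i$. So once word $i$ guesses $\sigma(i)$ it keeps this guess, which becomes firm within $r$ hearings.

By Jensen's inequality, each draw selects $\sigma(i)$ with probability at least $1/(1+\bar C)$. The mean number of draws is thus at most $1+\bar C$. A draw selects a given wrong meaning $\sigma(j)$ with no greater probability than it selects $\sigma(i)$, so on average $\sigma(j)$ is drawn at most once. Each time, it is held for at most $1/(1-p_j)$ hearings on average, and this is at most $2$ for a tail meaning. Allowing also for the initial guess, the mean number of hearings that word $i$ needs is
\begin{equation}
O\Big(r+\bar C+\sum_{i<j\le m}\frac1{1-p_j}\Big).
\end{equation}
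A hearing takes a mean time $\mu i$, and every pair other than $(i,j)=(1,2)$ has $\sigma(j)\ge3$. Let $\tau$ be the time at which the whole core has settled or (G1) has failed. Summing over $i$,
\begin{equation}
\label{core}
\langle\tau\rangle\le t_1+O\big(t_{\rm loop}+\mu m^2(r+\bar C)+\mu m^3{\rm e}^{\lambda/3^\beta}\big).
\end{equation}

\emph{Clocks for the tail.} Fix $\gamma\in(0,\frac1{10}]$ and a deterministic time $t_c$ with $t_1\le t_c\le W^{O(1)}$. We claim that
\begin{align}
\label{tail}
L(H)&\ge\Pr(\tau\le t_c)-o(1),\nonumber\\
H&=(1+7\gamma)(t_c+t_0+\Lambda).
\end{align}

Two further properties hold with high probability up to time $H$: (G2) no tail meaning becomes the firm guess of a wrong word; and (G3) every word with $\phi_jH\le K/2$ has $n_j<K$. The first fails with probability at most $H\theta^{r-1}=o(1)$, since a wrong draw must recur in $r-1$ further scenes to become firm. The second fails with probability at most $W{\rm e}^{-K/6}$.

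Suppose that the core has settled by $t_c$, and follow the process for as long as (G1)--(G3) hold. All core meanings are then taken for all tail words, and a correct guess is never abandoned. An incorrect tail word $j$ becomes correct at a state-dependent rate $\phi_jv_j(t)$. At a hearing, it makes a new draw with probability at least $1-\theta$. Jensen's inequality therefore gives
\begin{equation}
\label{speed}
v_j\ge\frac{1-\theta}{1+\bar C},\qquad
v_j\ge\frac{1-\theta}{1+U(t)}\ \text{ if } n_j<K,
\end{equation}
where $U(t)$ is the sum of $p_l$ over tail words $l$ whose guesses are not yet both correct and firm.

We use the random time-change construction of a Markov jump process, in which disjoint classes of transitions are driven by independent unit Poisson processes run at their integrated rates \cite{EK}. It provides independent exponential variables $X_j$ of rate $\phi_j$, such that word $j$ first becomes correct when its \emph{clock} $\int_{t_c}^tv_j$ reaches $X_j$. The time $T_j$ for its next $r$ hearings is a sum of $r$ exponentials of rate $\phi_j$. All the $X_j$ and $T_j$ are independent of each other and of the history up to $t_c$. For a word that is already correct at $t_c$, the variable $X_j$ is unused and $T_j$ is counted from $t_c$.

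With high probability $\max_j\phi_jX_j\le2\ln W$. Also $\max_jX_j\le t_0$ with high probability, because
\begin{equation}
\sum_j{\rm e}^{-\phi_jt_0}\le\frac1W\sum_{k\ge0}W^{-k/W}=O\Big(\frac1{\ln W}\Big).
\end{equation}
Put $d=2u\{r+\ln[(1+\bar C)/\gamma]\}$. Since $\langle{\rm e}^{\phi_jT_j/2}\rangle=2^r$ and $\phi_j\ge1/u$, we have $\Pr(T_j>d)\le\gamma/(1+\bar C)$.

\emph{The tail is learned in stages.} Define the decreasing function
\begin{equation}
G(s)=1+\sum_jp_j{\rm e}^{-\phi_js},
\end{equation}
which has $\int_0^{t_0}G\le t_0+\Lambda$. Choose $0=s_0<\dots<s_M=t_0$ with $G(s_k)\le(1+\gamma)G(s_{k+1})$ and $M=O(\rho)$. Let
\begin{equation}
U_k=\sum_{j>m}p_j\,{\bf 1}[X_j>s_k\text{ or }T_j>d].
\end{equation}
Its mean is at most $G(s_k)-1+\gamma$, and its variance is at most $\theta G(s_k)$. By Chebyshev's inequality,
\begin{equation}
\label{conc}
1+U_k\le(1+2\gamma)G(s_k)\quad\text{for all }k<M,
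\end{equation}
except with probability $M\theta/\gamma^2=o(1)$.

First wait for a time $\gamma H$. Consider a word with $\phi_jH>K/2$. If it were still incorrect, then by the first bound in (\ref{speed}) its clock would exceed $\gamma\ln^2W/(4\phi_j)>X_j$. So all such words are now correct. By (G3), the second bound in (\ref{speed}) applies to all the others.

Next run stages $k=0,\dots,M-1$, of lengths
\begin{equation}
(1+3\gamma)G(s_k)(s_{k+1}-s_k)+d .
\end{equation}
We show by induction that, from the start of stage $k$, every incorrect word has a clock of at least $s_k$, and $U(t)\le U_k$. This is trivial for $k=0$. During stage $k$, (\ref{speed}) and (\ref{conc}) give $v_j\ge1/[(1+3\gamma)G(s_k)]$. Thus, before the final interval of length $d$, all running clocks reach $s_{k+1}$ and all words with $X_j\le s_{k+1}$ are correct. After that interval, those with $T_j\le d$ are also firm. This completes the induction.

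After the last stage every word is correct, since $X_j\le t_0$. The time is then at most
\begin{equation}
t_c+\gamma H+(1+3\gamma)(1+\gamma)(t_0+\Lambda)+Md\le H ,
\end{equation}
where we have used (\ref{small}). This proves (\ref{tail}).

Under the hypothesis of Theorem 3, we have $t_{\rm loop}\le\mu W^{1-\eta}$ and $\bar C\le W^{1-\min(\beta,1)+o(1)}$. So (\ref{core}) gives $\langle\tau\rangle=o(W)$. Taking $t_c=W$ and letting $\gamma\to0$ proves the upper bound in (\ref{add}).

\emph{The matching lower bound.} Now start the clocks of the tail words at time zero, and stop each when its word is first correct. We again work on the event (G2). Let $s(t)$ be the largest clock, and put
\begin{equation}
V(s)=\sum_{j>m}p_j{\bf 1}[X_j>s].
\end{equation}
A word with $X_j>s(t)$ has never been correct, so its meaning is not taken for any word. A sum $N$ of independent indicators satisfies
\begin{equation}
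\label{inv}
\Big\langle\frac1{1+N}\Big\rangle\le\int_0^1{\rm e}^{-(1-z)\langle N\rangle}{\rm d}z\le\frac1{\langle N\rangle}.
\end{equation}
Removing a word's own term from $V$, we see that every clock runs at a speed of at most $1/\max[1,V(s(t))-1]$. Now $\max(1,V-1)=1+V-\min(2,V)$. The time by which every tail word has been correct is therefore at least
\begin{equation}
\max_{j>m}X_j+\sum_{j>m}p_jX_j-\int_0^\infty\min[2,V(s)]\,{\rm d}s .
\end{equation}
The first term is at least $(1-\gamma)t_0$ with high probability, by the count of unheard words in Appendix~\ref{app:a}. The second has mean $\Lambda-O(\mu m^2)$ and variance at most $u\Lambda=o((t_0+\Lambda)^2)$. The mean of the integral is at most $\int_0^\infty\min(2,\bar C{\rm e}^{-s/u})\,{\rm d}s=O(u\rho)$, which is negligible by (\ref{small}). This completes the proof of Theorem 3.

If no meaning is ever regarded as taken and $\bar C>1$, then (\ref{inv}) bounds every clock speed by $1/(\bar C-1)$. This gives the statement in the main text about guessing without mutual exclusivity.

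\emph{Proof of Theorem 4(i).} The eliminative learner must hear every word and break the loop $(1,2)$. Its learning time is therefore at least a constant multiple of $t_0+t_{\rm loop}$, and it suffices to show that the one-guess learner takes time $O(t_0+t_{\rm loop})$. Put $A=4/(2^{-\beta}-3^{-\beta})$.

Suppose first that $\lambda\le A\ln W$. Since $\beta\ge1$, we have $\bar C=O(\ln^2W)$ and $\Lambda\le\frac43\lambda u=O(t_0)$. The last term in (\ref{core}) is at most $W^{o(1)}t_{\rm loop}^{2/3}$, so $\langle\tau\rangle=O(W+t_{\rm loop})$. By Markov's inequality, we can choose $t_c=O(W+t_{\rm loop})$ such that $\Pr(\tau>t_c)\le\epsilon/2$. Then (\ref{tail}) gives the result.

Finally, if $\lambda>A\ln W$, take the core to be the whole lexicon, $m=W$. The derivations of (G1) and (\ref{core}) did not use the size of $m$ or of $\lambda$. Now $t_{\rm loop}\ge\mu W^4{\rm e}^{\lambda/3^\beta}$, so $\langle\tau\rangle=O(t_{\rm loop})$. There is no tail, and Markov's inequality completes the proof.

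\end{document}
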